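# Fixed-parameter approximation of the metric $p$-source communication spanning tree: the threshold is 9/8 under randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal $p$-source communication spanning tree ($p$-OCT) problem asks for a spanning tree minimizing the total requirement-weighted distance from $p$ sources to all vertices. For metric graphs, Wu gave a 2-approximation algorithm with running time $O(n^{p-1})$. We study the ratio attainable when the exponent may not grow with $p$. For every fixed $\varepsilon>0$, we give a randomized $(9/8+\varepsilon)$-approximation algorithm for metric graphs. Its running time is a function of $p$ times a polynomial whose degree depends only on $\varepsilon$. Under the randomized Exponential Time Hypothesis (ETH), no such algorithm has ratio $9/8-\varepsilon$. Under randomized Gap-ETH, that ratio is impossible even in time $f(p)n^{o(p)}$.

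*Keywords:* Approximation algorithms; Parameterized complexity; Network design; Spanning trees

## 1. Introduction

In the *optimum communication spanning tree* (OCT) problem of Hu [10], the input is an undirected graph with nonnegative edge lengths and a nonnegative requirement for each pair of vertices. In a spanning tree, each pair pays its requirement times its distance, and the total payment is to be minimized. On metric graphs, probabilistic tree embeddings give ratio $O(\log n)$ [4]. Better results are known for restricted requirements.

- Equal requirements give the *minimum routing cost spanning tree* problem, which has a polynomial time approximation scheme (PTAS) [18]. So does its two-source version [16].
- On metric graphs, Ravelo and Ferreira gave approximation schemes for sum requirements [14], for weighted source–destination requirements [15], and for some special cases with $p$ sources [13].

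In the *$p$-OCT* problem the requirements are arbitrary, except that each positive one involves one of $p$ given sources. Wu [17] proved it NP-hard on metric graphs for every fixed $p\ge2$. He also gave a 2-approximation algorithm for metric graphs, which enumerates the branching vertices of the tree in $O(n^{p-1})$ time. He asked for algorithms that remain efficient for larger $p$, and for a trade-off between time and ratio.

We determine how far the ratio can be improved once this enumeration is given up. Call an algorithm *fixed-parameter* if it runs in time $f(p)L^{O(1)}$, where $L$ is the input size and $f$ is computable. On metric graphs, a randomized fixed-parameter algorithm achieves ratio $9/8+\varepsilon$ for every fixed $\varepsilon>0$. Under ETH, none achieves $9/8-\varepsilon$. Under Gap-ETH, no ratio below $9/8$ can be achieved with an exponent sublinear in $p$. Throughout, both hypotheses are taken to hold against randomized algorithms. Table 1 summarizes the results.

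**Table 1.** Ratio and running time for $p$-OCT on metric graphs, with $\varepsilon>0$ fixed

| Ratio | Time | Status | Reference |
|---|---|---|---|
| $2$ | $O(n^{p-1})$, $p$ fixed | Achievable | [17] |
| $9/8+\varepsilon$ | $f(p)L^{O(1)}$ | Achievable (randomized) | Theorem 10 |
| $9/8-\varepsilon$ | $f(p)n^{O(1)}$ | Impossible under ETH | Theorem 3 |
| $9/8-\varepsilon$ | $f(p)n^{o(p)}$ | Impossible under Gap-ETH | Theorem 3 |

We know of no earlier lower bound on the dependence on $p$ in the metric case, and of no earlier fixed-parameter ratio below 2 for arbitrary requirements.

The closest result in spirit is the threshold $1+2/e$ for $k$-median, due to Cohen-Addad, Gupta, Kumar, Lee and Li [3], with the running time bound sharpened by Manurangsi [11]. We borrow from [3] the idea of guessing a leader and a radius. We also use color coding [1], shifting [9], and a linear program and rounding modeled on those for group Steiner trees [6]. The reduction uses a two-part covering gadget in the style of Feige [5], and the distances 1 and 3 of Guha and Khuller [7]. The main additional ingredient is an exact bound on the rounding loss in terms of the geometry of the tree (Lemma 9).

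Section 2 fixes the notation. Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 lists some open questions.

## 2. Preliminaries

A *metric graph* is a complete graph on a set $V$ of $n$ vertices whose nonnegative lengths $w$ satisfy the triangle inequality. Let $S\subseteq V$ be the set of $p\ge2$ sources, and let $r_s(v)\ge0$ be the requirement between $s\in S$ and $v\in V$. All input numbers are rational. We write $t^+=\max(t,0)$.

**Definition 1.** The cost of a spanning tree $T$ is $c(T)=\sum_{v}\sum_{s}r_s(v)d_T(v,s)$. Its minimum is denoted by OPT.

Put $R(v)=\sum_s r_s(v)$ and $\mu_v(s)=r_s(v)/R(v)$. If $R(v)=0$, let $\mu_v$ be any distribution on $S$.

**Definition 2.** A *frame* is a tree whose nodes include $S$, with nonnegative edge lengths $\ell$ and distances $d$. For a node $x$ and a vertex $v$, put
$$g_v(x)=\sum_{s}\mu_v(s)d(x,s),\qquad \sigma(x)=\min_s d(x,s),\qquad a_v=\min_s\{w(v,s)+g_v(s)\}.$$
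An *embedding* is an injection $\varphi$ of the nodes into $V$ that fixes the sources and satisfies $w(\varphi(x),\varphi(x'))\le\ell(x,x')$ on every edge.

**Definition 3.** A *plan* consists of a frame, an embedding, and an attachment node $x_v$ for every vertex $v$, with $x_{\varphi(x)}=x$. Its cost is $\sum_vR(v)c_v$, where $c_v=w(v,\varphi(x_v))+g_v(x_v)$. The *route* from $v$ to $s$ has length $w(v,\varphi(x_v))+d(x_v,s)$.

A plan gives a spanning tree of no greater cost: take the image of the frame, and join every other vertex $v$ to $\varphi(x_v)$.

Suppose that a vertex $u$ satisfies $w(u,s)\le d(x,s)$ for all sources $s$, as $u=\varphi(x)$ does. Then $w(v,s)+g_v(s)\le w(v,u)+g_v(x)+2d(x,s)$. Averaging over $\mu_v$ gives
$$a_v\le w(v,u)+3g_v(x). \tag{1}$$
In particular, $a_v\le3c_v$ in every plan.

## 3. The lower bound

**Definition 4.** An *agreement instance* consists of a simple graph on $k$ *variables*, a nonempty alphabet $\Sigma_i$ for each variable, and maps $\pi_{e,i}:\Sigma_i\to\Sigma_e$ and $\pi_{e,j}:\Sigma_j\to\Sigma_e$ for each edge $e=\{i,j\}$. A labeling *satisfies* $e$ if the labels of $i$ and $j$ have the same image. The *value* is the largest fraction of edges satisfied by one labeling.

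**Theorem 1** (known). *Fix $\delta>0$, and consider distinguishing value 1 from value at most $\delta$ in agreement instances of size $L$.*

(a) *Under ETH, this is impossible in time $f(k)L^{O(1)}$.*

(b) *Under Gap-ETH, it is impossible in time $f(k)L^{o(k)}$, even if the graph is complete.*

Part (b) is [11, Theorem 9] with $t=2$. The instances there have one test for each pair of variables [11, Definition 2].

For (a), ETH rules out an $f(k)L^{O(1)}$ algorithm that distinguishes satisfiable binary constraint systems with $k$ variables and $O(k)$ constraints from those in which at most half the constraints can be satisfied [2]. The first result of this kind is in [8]. The constraint–variable game of such a system is a projection game of value 1 or at most $3/4$. By Rao's theorem [12], a number of parallel repetitions depending only on $\delta$ lowers $3/4$ to $\delta$. The repeated game is an agreement instance in which one map on each edge is the identity.

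Let $N(i)$ be the neighborhood of $i$, and let $N[i]=N(i)\cup\{i\}$. An instance is *$\delta$-sparse* if $|N(i)\cap N[h]|\le\delta|N(i)|$ for all distinct variables $i,h$.

**Lemma 2.** *Both running time bounds of Theorem 1 hold for $\delta$-sparse instances.*

**Proof.** Assume $\delta\le1$. Start from Theorem 1 with $\delta/2$, and fix a prime $q\ge4/\delta^2$.

We may assume that all degrees are at least $q^2\ln(kq)$. In (b) this holds for large $k$. Otherwise, delete isolated variables, replace each variable by sufficiently many copies, and replace each edge by a complete bipartite graph. This preserves the value, and the number of copies depends only on $k$ and $q$.

Choose $c_e\in\mathbb F_q$ for each edge. Replace variable $i$ by copies $(i,x,y)$ with $x,y\in\mathbb F_q$. For $e=\{i,j\}$, put the test of $e$ between $(i,x,y)$ and $(j,x',y')$ whenever $y+y'=xx'+c_e$. There are now $kq^2$ variables, and value 1 is preserved.

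Among the copies of a neighbor $j$, the neighbors of $(i,x,y)$ form a line in $\mathbb F_q^2$. A different copy $(h,\bar x,\bar y)$ determines the same line only if $h\ne i$ and $c_{ij}-c_{hj}=y-\bar y$. For independent uniform $c_e$, Hoeffding's inequality shows that this equation holds for more than $2|N(i)|/q$ values of $j$ with probability at most $(kq)^{-2}$. Hence some choice avoids this event for all triples $(i,h,y-\bar y)$, and exhaustive search finds one in time depending only on $k$ and $q$.

Distinct lines share at most one point. Thus at most $3|N(i)|+1$ of the $q|N(i)|$ neighbors of a copy of $i$ lie in the closed neighborhood of another copy. The new instance is $\delta$-sparse.

Let $A$ be the adjacency matrix between the copies of two adjacent variables. The entries of $AA^{\mathsf T}$ are $q$ on the diagonal, 0 for distinct parallel lines, and 1 otherwise. So the second singular value of $A$ is $\sqrt q$, and sets $P,Q$ on the two sides span at most $|P||Q|/q+\sqrt{q|P||Q|}$ edges.

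Given a labeling, apply this bound to the copies with each image in $\Sigma_e$, sum, and use Cauchy–Schwarz. The satisfied fraction of the $q^3$ edges is at most $q^{-1/2}$ plus the probability that $e$ is satisfied when each original variable takes the label of a random copy. So the value increases by at most $q^{-1/2}\le\delta/2$. □

We transform a $\delta$-sparse instance, with $\delta\le1/14$, into a metric graph. Let $M=\lceil1/\delta\rceil$. Let $b$ be the least integer such that $2^b$ exceeds $M$ and every $|\Sigma_e|$, and regard each $\Sigma_e$ as a set of nonzero vectors in $\mathbb F_2^b$.

- The vertices are the *labels* $(i,a)$ with $a\in\Sigma_i$, a group $S_i$ of $M$ sources for each variable $i$, and the *clients* $(e,z)$ with $e$ an edge and $z\in\mathbb F_2^b$. A label or source of $i$ has variable set $\{i\}$. The client $(e,z)$ has variable set $e$.
- Every label of $i$ *covers* the sources in $S_i$. For $e=\{i,j\}$ with $i<j$, the client $(e,z)$ is covered by $(i,a)$ if $\langle z,\pi_{e,i}(a)\rangle=0$, and by $(j,a)$ if $\langle z,\pi_{e,j}(a)\rangle=1$.
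- Two labels are at distance 2. A label and a nonlabel are at distance 1 if the first covers the second, and 3 otherwise. Two nonlabels are at distance 2 if their variable sets meet, and 4 otherwise.
- The client $(\{i,j\},z)$ has requirement 1 to each source in $S_i\cup S_j$. All other requirements are zero.

Every triangle has even perimeter, so only the side lengths $1,1,4$ could violate the triangle inequality. These do not occur, since two vertices covered by one label share its variable.

Choose uniformly an edge $e=\{i,j\}$ with its ends in random order, sources $s\in S_i$ and $s'\in S_j$, and a client $v=(e,z)$. If $P$ is the path from $s$ to $s'$ in $T$, then $c(T)$ is a fixed multiple of
$$\bar c(T)=\tfrac12\,\mathbb E\,[d_T(v,s)+d_T(v,s')]=\mathbb E\,[d_T(v,P)+w(P)/2].$$

**Proposition 1.** *If the value is 1, some spanning tree has $\bar c(T)\le4$.*

**Proof.** Join the labels of a satisfying labeling by a star centered at one of them. Attach each source and client to one of these labels that covers it, and attach the unused labels arbitrarily. Each client is at distance 2 from one of its source groups and at most 6 from the other. □

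**Proposition 2.** *If the value is at most $\delta$, every spanning tree has $\bar c(T)\ge9/2-132\delta$.*

**Proof.** Root $T$ arbitrarily. For $s\in S_i$, let $l(s)$ be the parent of $s$ if it is a label of $i$, and any label of $i$ otherwise. Choosing a random source in each group defines a labeling. Hence $l(s),l(s')$ satisfy $e$ with probability at most $\delta$.

Let $A(s)$ be the union of the variable sets of $s$ and its six nearest ancestors, so that $|A(s)|\le14$. Call $(e,s,s')$ *typical* if $l(s),l(s')$ do not satisfy $e$ and
$$(A(s)\setminus\{i\})\cap N[j]=(A(s')\setminus\{j\})\cap N[i]=\emptyset .$$
Given $i$ and $s$, the variable $j$ is uniform in $N(i)$. By sparsity, the triple is typical with probability at least $1-29\delta$.

Let $I$ be the indicator that $s$ or $s'$ is an ancestor of $v$ at distance exactly 2. A client has at most one ancestor at that distance, so $\mathbb EI\le1/M\le\delta$. It now suffices to prove, for each typical triple,
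$$\mathbb E_z\,[d_T(v,P)+w(P)/2+I]\ge9/2 .$$
The length $w(P)$ is even. The claim is clear if $w(P)\ge10$. If $w(P)=8$, then $P$ has at most seven inner vertices, so the expectation is at least $5-7\delta\ge9/2$.

Suppose $w(P)\le6$, and let $u$ be the highest vertex of $P$. Its variable set lies in $A(s)\cap A(s')$. By typicality it contains neither $i$ nor $j$, and therefore misses $N[i]\cup N[j]$. Thus $u$ is a label of a variable $h\notin N[i]\cup N[j]$, and both halves of $P$ have length 3.

An inner nonlabel of the half from $s$ to $u$ would be at distance 2 from $s$ and 1 from $u$. Its variable set would be $\{i,h\}$, which is not an edge. An inner label of this half must be $l(s)$. The other half is symmetric, so
$$V(P)\subseteq\{s,l(s),u,l(s'),s'\}.$$
In particular $d_T(v,P)\ge1$.

The images of $l(s)$ and $l(s')$ are distinct nonzero vectors, so with probability $1/4$ neither label covers $v$. In that case $d_T(v,P)\ge3$, unless $v$ joins $P$ at $s$ or $s'$ by a path of length 2, and then $I=1$. The expectation is therefore at least $3+\frac34\cdot1+\frac14\cdot3=\frac92$. □

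**Theorem 3.** *Fix $\varepsilon>0$. Under ETH, metric $p$-OCT has no $(9/8-\varepsilon)$-approximation algorithm with running time $f(p)n^{O(1)}$. Under Gap-ETH, it has none with running time $f(p)n^{o(p)}$. Both statements hold with lengths in $\{1,2,3,4\}$ and requirements in $\{0,1\}$.*

**Proof.** Take $\delta<\min(\varepsilon/33,1/14)$. The construction has polynomial size and $p=Mk=O(k)$. By Propositions 1 and 2, such an algorithm would distinguish the two cases of Lemma 2. □

## 4. Approximating $p$-OCT within $9/8+\varepsilon$

In this section $1/\varepsilon\ge3$ is an integer, $K=8p/\varepsilon$, and $O(\cdot)$ hides absolute constants. The algorithm enumerates frames, but finds their embeddings by linear programming.

### 4.1. A short list of frames

**Lemma 4.** *In time $f(p,\varepsilon)L^{O(1)}$ one can list $f(p,\varepsilon)$ frames, each rooted at a source and having at most $K$ nodes, such that:*

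(a) *one of them has a plan of cost at most $(1+O(\varepsilon))\mathrm{OPT}$;*

(b) *the edge from each nonsource node $x$ to its parent has length at least $\varepsilon\sigma(x)/3$.*

**Proof.** We modify an optimal tree in three steps.

*Step 1: few nodes.* This step subdivides paths as in [16]. The sources and branching vertices divide the minimal subtree spanning $S$ into at most $2p-3$ paths [17, Lemma 7]. Divide the vertices of each such path $P$ into at most $1/\varepsilon$ consecutive blocks of length at most $\varepsilon w(P)$. Keep the first and last vertex of each block. With the distances of the optimal tree, the kept vertices form a frame with at most $K$ nodes.

Suppose $v$ meets the subtree at $x$. If $x$ is kept, attach $v$ there. Otherwise $x$ is inside a path $P$. Let $\nu\le1/2$ be the smaller of the $\mu_v$-masses on the two sides of $x$, and attach $v$ to the end of the block on the heavier side. Its cost per unit of requirement was at least $\nu w(P)$, and grows by at most $2\nu\varepsilon w(P)$. The plan therefore costs at most $(1+2\varepsilon)\mathrm{OPT}$.

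*Step 2: few possible lengths.* During this step, keep each edge length equal to the $w$-distance between its ends. Let $q=K^2/\varepsilon$. Suppose an edge $e$ has length $\ell>0$, and no $w$-distance between sources lies in $[\ell q^{-K},\ell q^{K}]$.

There are fewer than $K$ edges. So we can choose $\alpha\in[\ell q^{-K},\ell/q]$ and $\beta\in[\ell,\ell q^{K-1}]$ with no edge length in $(\alpha,q\alpha)\cup(\beta,q\beta)$. Call an edge *short* if its length is at most $\alpha$, *long* if it is at least $q\beta$, and *medium* otherwise. Let $Q$ be the component of short and medium edges containing $e$. Its diameter is less than $q\beta$, so any two of its sources are at $w$-distance less than $\alpha$.

If $Q$ has no source, delete all its nodes except one, called $h$. Otherwise delete its medium edges, and then delete the resulting components that have no source. Choose a source in each remaining component, and join these by a star centered at one of them, $h$. In both cases, move the ends in $Q$ of all long edges to $h$. Reattach each vertex attached at a deleted node to the source of $Q$ nearest to that node, or to $h$ if there is none.

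Only routes meeting $Q$ can change.

- A route using a long edge grows by at most $3K\beta$.
- A route inside $Q$ that uses a medium edge grows by at most $K\alpha$. Indeed, its new attachment edge is no longer than the old route, and the new $Q$ has diameter at most $K\alpha$.
- A route using only short edges is unchanged.

The cost thus grows by a factor of at most $1+3\varepsilon/K$. The number of edges not joining two sources decreases, so the operation can be repeated fewer than $K$ times.

When it no longer applies, round each positive length up to the form $w(s,s')(1+\varepsilon)^i$ with $|i|\le1+K\log_{1+\varepsilon}q$. This costs another factor $1+\varepsilon$, and leaves only $f(p,\varepsilon)$ possible frames.

*Step 3: spacing.* Root the frame at a source and process it downward. Let $x^*$ be the nearest kept proper ancestor of $x$. Keep $x$ if it is a source or if $d(x,x^*)>\varepsilon\sigma(x)$, and then join it to $x^*$ by an edge of length $d(x,x^*)$.

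Move attachments at a deleted node $x$ to $x^*$. In the old distances this adds at most $2\varepsilon\sigma(x)\le2\varepsilon g_v(x)$ to $c_v$. If a kept node $x$ and a source $s$ have lowest common ancestor $x'$, their distance grows by at most $2\varepsilon\sigma(x')\le2\varepsilon d(x,s)$. This proves (a). It also shows that $\sigma$ at most triples, which proves (b). The new frame depends only on the old one, so we apply this step to every frame from Step 2. □

### 4.2. Cutting a frame into shallow classes

Consider a partition of the nodes of a rooted frame into *classes*. The *chain* of $x$ consists of $x$ and its ancestors in the same class. An edge is *cut* if its ends are in different classes. Put
$$\ell'(x,x')=\ell(x,x')+2\min\{\sigma(x),\sigma(x')\}$$
on cut edges, and $\ell'=\ell$ on the others. The quantities $d',\sigma',g'_v,a'_v,c'_v$ refer to $\ell'$.

**Definition 5.** The *zone* of $v$ is $Z_v=\{x: g'_v(x)\le a'_v,\ \sigma'(x)>\varepsilon a'_v/2\}$. The vertex $v$ is *split* if its zone meets two classes.

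**Lemma 5.** *There is $D=2^{O(1/\varepsilon^2)}$ such that the plan of Lemma 4 has a partition in which every chain has at most $D$ nodes and*
$$\sum_vR(v)c'_v+\sum_{v\ \mathrm{split}}R(v)a'_v\le(1+O(\varepsilon))\mathrm{OPT}.$$

**Proof.** Let $N=1/\varepsilon^2$. Choose independent uniform $\alpha,\beta\in[0,1)$, and put $\Lambda_j=2^{N(j-\alpha)}$. Each node with $\sigma(x)=0$ forms its own class. Classify the other nodes by the pair $(j,b)$, where
$$\Lambda_{j-1}\le\sigma(x)<\Lambda_j,\qquad b=\lfloor\beta+d(\mathrm{root},x)/(N\Lambda_j)\rfloor .$$
By Lemma 4(b), a chain has at most $D=1+3N2^N/\varepsilon$ nodes.

Consider an edge of length $\ell$ whose smaller $\sigma$-value is $\sigma>0$. It is cut with probability at most
$$\frac{\log_2(1+\ell/\sigma)}N+\frac{\ell}{N\sigma}\le\frac{3\ell}{N\sigma}.$$
Hence $\mathbb E\ell'\le(1+6\varepsilon)\ell$ for every edge. The same bound follows for $c'_v$ against $c_v$, and for $a'_v$ against $a_v$.

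We next show that $\sigma'(x)\le19\sigma(x)$ always holds. Along the path from $x$ to its nearest source, $\sigma$ equals the remaining distance. The nodes of index $j$ form a subpath of length less than $\Lambda_j$. On it, $b$ changes at most once going up and once going down. Counting the edge that enters the subpath, we get at most three cut edges, each lengthened by at most $2\min\{\sigma(x),\Lambda_j\}$. The sum over $j$ is at most $18\sigma(x)$.

Consequently, if $a'_v\le2a_v$, then $Z_v$ lies in the fixed set
$$\{x:g_v(x)\le2a_v,\ \sigma(x)>\varepsilon a_v/38\}.$$
This set has diameter at most $4a_v$, and $\sigma\le2a_v$ on it. It meets two classes with probability at most $\log_2(76/\varepsilon)/N+152/(\varepsilon N)=O(\varepsilon)$. If instead $a'_v>2a_v$, then $a'_v\le2(a'_v-a_v)$. Thus
$$\mathbb E[a'_v\mathbf 1_{v\ \mathrm{split}}]\le O(\varepsilon)a_v\le O(\varepsilon)c_v .$$
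The required inequality holds in expectation, and hence for some $\alpha,\beta$. □

### 4.3. The algorithm

Fix a frame and a partition. Call $R(v)a'_v$ the *weight* of $v$, and let $W$ be the total weight. A *trial* has three stages.

**Candidates.** Each source $s$ is *reserved* for its own node, with leader $u_s=s$ and radius $\rho_s=0$. Independently, every other vertex is reserved for at most one nonsource node, each such node having probability $\varepsilon/K$. Unreserved vertices are *free*.

For each nonsource node $x$, independently draw a leader $u_x\in V$ with probability proportional to weight (arbitrarily if $W=0$). Draw a radius $\rho_x$ uniformly from $\{i\varepsilon a'_{u_x}:i=0,1,\dots,1/\varepsilon\}\cup\{\infty\}$. For every node $x$, let
$$V_x=\{u\text{ reserved for }x:\ w(u,u_x)\le\rho_x,\ \ w(u,s)\le d(x,s)\text{ for all }s\in S\}.$$
Abandon the trial if some $V_x$ is empty. For free $v$, put
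$$B_v=\min_x\max_{u\in V_x}\{w(v,u)+g'_v(x)\}-\varepsilon a'_v .$$
Whichever candidates are chosen, $v$ can be attached at cost at most $B_v+\varepsilon a'_v$ per unit of requirement. Also $0\le B_v\le a'_v$, by (1) and by considering the source nodes.

**The linear program.** A *state* of $x$ assigns a vertex of $V_{x'}$ to each node $x'$ in the chain of $x$. It must assign the ends of each frame edge $e$ within the chain to vertices at distance at most $\ell(e)$.

The *predecessor* of $x$ is the next node above it in its chain. If there is none, the predecessor is a dummy node whose only state is the empty assignment $\emptyset$. Write $\tau'\succeq\tau$ if $\tau'$ extends or equals $\tau$.

If $\tau$ is a state of $x$ assigning $u$ to $x$, its *gain* for a free vertex $v$ is
$$\gamma_v(\tau)=\bigl(B_v-\max\{w(v,u),\rho_x\}-g'_v(x)\bigr)^+ .$$
If $v$ is split or $\tau=\emptyset$, set $\gamma_v(\tau)=0$ instead. The variables $P(\tau),z_v(\tau)\ge0$ satisfy $P(\emptyset)=1$ and
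$$\sum_{\tau'\succeq\tau,\ \tau'\text{ a state of }x}P(\tau')=P(\tau)\quad\text{for each node }x\text{ and state }\tau\text{ of its predecessor}, \tag{2}$$
$$\sum_{\tau'\succeq\tau}z_v(\tau')\le P(\tau)\quad\text{for each free }v\text{ and each state }\tau. \tag{3}$$
For $v$ reserved for $x$, let $P_v$ be the sum of $P(\tau)$ over the states of $x$ assigning $v$ to $x$. We minimize
$$\sum_{v\text{ free}}R(v)\Bigl(B_v-\sum_\tau z_v(\tau)\gamma_v(\tau)\Bigr)+\sum_x\ \sum_{v\text{ reserved for }x}R(v)\bigl(P_vg'_v(x)+(1-P_v)a'_v\bigr).$$
Abandon the trial if the program is infeasible.

**Rounding.** Process the nodes downward. If $\tau$ was picked for the predecessor of $x$, independently pick a state $\tau'\succeq\tau$ of $x$ with probability $P(\tau')/P(\tau)$. Each state $\tau$ is then picked with probability $P(\tau)$.

The picked states define an embedding for $\ell'$. It is injective because the sets $V_x$ are disjoint, and the states enforce the condition on uncut edges. For a cut edge $(x,x')$, let $s$ be the source nearest to the pair $\{x,x'\}$. The two images are at distance at most $d(x,s)+d(x',s)\le\ell'(x,x')$. Attach every unused vertex at its cheapest node.

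**Algorithm A**
**Input:** A metric graph, the sources, the requirements, and $\varepsilon$.
**Output:** A spanning tree.

```
Let T be any spanning tree.
For each frame listed by Lemma 4 do
    For each partition whose chains have at most D nodes do
        Run f(p, ε) independent trials;
        Replace T whenever a trial gives a cheaper tree.
Output T.
```

**Lemma 6.** *For the frame and partition of Lemma 5, we have $W=O(\mathrm{OPT})$. With probability bounded below by a positive function of $p$ and $\varepsilon$, the linear program has value at most $(1+O(\varepsilon))\mathrm{OPT}$.*

**Proof.** The first claim follows from $a'_v\le3c'_v$. Let $\varphi$ be the embedding of the plan. With probability at least $(\varepsilon/K)^K$, every $\varphi(x)$ is reserved for $x$. Given this, Markov's inequality shows that the other reserved vertices have weight at most $2\varepsilon W$ with probability at least $1/2$.

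For a nonsource node $x$, let $C_x=\{v:x_v=x,\ c'_v<a'_v\}$. For $v\in C_x$, round $w(v,\varphi(x))$ up to a multiple $h_v$ of $\varepsilon a'_v$, so that $h_v\le a'_v$.

If $C_x$ has weight at most $\varepsilon W/K$, we ask for $\rho_x=\infty$ and call all of $C_x$ *neglected*. Otherwise let $t$ be least such that $\{v\in C_x:h_v\le t\}$ has weight greater than $\varepsilon W/K$. We ask that $u_x$ lie in this set and that $\rho_x=h_{u_x}$, and we neglect the vertices of $C_x$ with $h_v<t$.

Each request is met with probability at least $\varepsilon/(K(2+1/\varepsilon))$, independently of the other choices. If all are met, then $\varphi(x)\in V_x$ for every $x$. The neglected vertices have total weight at most $\varepsilon W$.

Set $P=1$ on the states agreeing with $\varphi$, set $z_v=1$ on the one belonging to $x_v$, and set all other variables to zero. A vertex in the image of $\varphi$ contributes $R(v)c'_v$. A free vertex that is neither split nor neglected contributes at most $R(v)(c'_v+\varepsilon a'_v)$. Every other vertex contributes at most its weight. So the objective exceeds the sum in Lemma 5 by at most $4\varepsilon W$. □

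### 4.4. Two inequalities

Put $\theta(m)=(1-\ln(2m))/4$, and let $x(\tau)$ denote the node of a state $\tau$. Under the predecessor relation, each class together with the dummy node forms a tree.

**Lemma 7.** *On the tree of one class, let numbers $m_x\ge0$ be given, with value 1 at the dummy node, such that the values of the children of $x$ sum to at most $m_x$. Let $\eta\ge0$ be supported on states of nodes of this class with $m_x>0$, and suppose $\sum_{\tau'\succeq\tau}\eta(\tau')\le P(\tau)$ for all $\tau$. Then the rounding picks a state in the support of $\eta$ with probability at least*
$$\sum_\tau\eta(\tau)\bigl(1-\theta(m_{x(\tau)})\bigr).$$

**Proof.** The function
$$\chi(H)=\min\Bigl\{\frac{H}{4\ln2},\ \frac{H+1-\ln2}{4}\Bigr\}$$
is increasing and concave. For a state $\tau$ of $x$ with $P(\tau)>0$, let $q=\sum_{\tau'\succeq\tau}\eta(\tau')/P(\tau)\le1$. Let $H$ be the $\eta$-average of $\ln(m_x/m_{x(\tau')})$ over $\tau'\succeq\tau$. Terms with $q=0$ are ignored.

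We claim that, given that $\tau$ is picked, a support state extending or equal to it is picked with probability at least $q(1-\chi(H))$. At $\tau=\emptyset$ this implies the lemma.

We use induction from the leaves. The claim is clear if $\eta(\tau)>0$, so assume $\eta(\tau)=0$. For a set of children of $x$, define $q$ and $H$ in the same way, using only states in their subtrees and replacing $m_x$ by the sum of their $m$-values. As $\chi$ is increasing, it suffices to prove the corresponding bound for every such set. For one child, it follows from the induction hypothesis and Jensen's inequality.

Now unite two disjoint sets with parameters $(q_i,H_i)$, $i=1,2$. Put $q=q_1+q_2$, $t_i=q_i/q$ and $e_i=\min\{1,\chi(H_i)\}$. The two sets are rounded independently and $q\le1$. So the success probability is at least $q(1-e)$, where
$$e=t_1e_1+t_2e_2+t_1t_2(1-e_1)(1-e_2).$$
Gibbs' inequality and the standard bound $-t_1\ln t_1-t_2\ln t_2\ge(4\ln2)t_1t_2$ give
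$$H\ge t_1H_1+t_2H_2+(4\ln2)t_1t_2 .$$
Hence $e\le H/(4\ln2)$.

For the other bound, let $\alpha_i=(1-4e_i)^+\in[0,1]$. Then $1-e_i\le(3+\alpha_i)/4$, and $e_i\le\chi(H_i)$ gives $H_i+1-\ln2-4e_i\ge(1-\ln2)\alpha_i$. Also
$$t_1\alpha_1+t_2\alpha_2\ge t_1t_2(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2\ge t_1t_2(\alpha_1+\alpha_2+2\alpha_1\alpha_2).$$
Therefore $H+1-\ln2-4e$ is at least $t_1t_2$ times
$$4\ln2+(1-\ln2)(\alpha_1+\alpha_2+2\alpha_1\alpha_2)-(3+\alpha_1)(3+\alpha_2)/4 .$$
This expression is affine in each variable. Its values at the corners of $[0,1]^2$ are $4\ln2-9/4$, $3\ln2-2$ and $0$, all nonnegative. Thus $e\le\chi(H)$. □

**Lemma 8.** *Let $\mu,y,\tilde y,\hat y\in[0,1]$ satisfy $4y=3\hat y+\tilde y$ and $\min\{\mu,3y\}\le\tilde y\le3y$. Then*
$$\Psi:=\mu+\hat y(1-2\mu)-\mu(\tilde y-\mu)^+-(1-\mu)(\mu-\tilde y)^+\ \ge\ 2\mu y\bigl(1-2\ln(y+\tilde y)\bigr)^+,$$
*where the right side is zero if $y=0$.*

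**Proof.** The two subtracted terms total at most $\mu(1-\mu)$, so $\Psi\ge(1-\hat y)\mu^2+\hat y(1-\mu)^2\ge0$. We may therefore assume $\mu,y>0$. With $t=y+\tilde y$, we must show
$$F:=\Psi/\mu+2y\ \ge\ 4y(1-\ln t). \tag{4}$$

*Case 1: $\mu>\tilde y$.* Then $\tilde y=3y$, $\hat y=y/3$ and $F=\mu+10y/(3\mu)-5y/3$. Put $u=1/(2\sqrt y)$. By the AM–GM inequality,
$$F/y\ge4\sqrt{10/3}\,u-5/3\ge7u-2 .$$
Since $8\ln u\le7u-6$ for all $u>0$, this is at least $4+8\ln u=4(1-\ln t)$.

In the remaining cases $\mu\le\tilde y$. Put $\kappa=\hat y/\tilde y\ge1/9$. Then
$$F=1+\mu+\frac{\kappa\tilde y}{\mu}-\frac{(1+\kappa)\tilde y}{2},\qquad 4y=(1+3\kappa)\tilde y,\qquad 4t=(5+3\kappa)\tilde y .$$

*Case 2: $\mu\le\tilde y\le\kappa$.* Here $F$ decreases in $\mu$, so $F\ge1+\kappa+(1-\kappa)\tilde y/2$. With $\beta=(1-\kappa)/(2+6\kappa)>-1$, it suffices to show
$$1+\kappa\ge\frac{4(1+3\kappa)}{5+3\kappa}\,t(1-\beta-\ln t).$$
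Maximizing over $t$ gives $t(1-\beta-\ln t)\le\exp(-\beta)\le1/(1+\beta)=(2+6\kappa)/(3+5\kappa)$. The claim follows from
$$(1+\kappa)(5+3\kappa)(3+5\kappa)-8(1+3\kappa)^2=(\kappa-1)^2(15\kappa+7)\ge0 .$$

*Case 3: $\mu\le\tilde y$ and $\kappa<\tilde y\le1$.* Now $F\ge J(\tilde y):=1+2\sqrt{\kappa\tilde y}-(1+\kappa)\tilde y/2$. The right side of (4) is at most $4y/t=4(1+3\kappa)/(5+3\kappa)$. As $J$ is concave, we need only check $\tilde y=\kappa$ and $\tilde y=1$. With $u=\sqrt\kappa\in[1/3,1]$,
$$(5+3\kappa)J(\kappa)-4(1+3\kappa)=\tfrac12(1-\kappa)(2-\kappa+3\kappa^2)\ge0,$$
$$(5+3\kappa)J(1)-4(1+3\kappa)=\tfrac12(1-u)(3u^3-9u^2+17u-3)\ge0 .\qquad\square$$

### 4.5. The approximation ratio

**Lemma 9.** *Fix a feasible solution of the linear program and a free vertex $v$, and let $U=\sum_\tau z_v(\tau)\gamma_v(\tau)$. After rounding, the expected cost of $v$ per unit of requirement is at most $\frac98(B_v-U)+\varepsilon a'_v$.*

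**Proof.** The claim is clear if $U=0$. So assume $U>0$, which implies that $v$ is not split. All lengths in this proof are the lengths $\ell'$, and we drop the primes and the index $v$.

Define
$$\lambda(x,x')=d(x,x')+g(x')-g(x).$$
This function is additive along paths, satisfies the triangle inequality, and lies between 0 and $2d$. For a nonroot node $x$, let $\ell_x$ be the length of its parent edge, and let $\mu_x$ be the $\mu$-mass of its subtree in the frame. On that edge, $\lambda$ equals $2\mu_x\ell_x$ upward and $2(1-\mu_x)\ell_x$ downward. Sums over $x$ below range over nonroot nodes.

*Two bounds on a gain.* Suppose a state of $x$ assigns $u$ to $x$ and has gain $\gamma>0$. With $h=\max\{w(v,u),\rho_x\}$ we have $B=\gamma+h+g(x)$. The set $V_x$ has diameter at most $2\rho_x$, so $B\le3h+g(x)$, and hence $h\ge\gamma/2$. Also $B+\varepsilon a\le w(v,s)+g(s)\le h+d(x,s)+g(s)$ for every source $s$. Thus
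$$\tfrac32\gamma+g(x)\le B,\qquad \gamma+\varepsilon a\le\lambda(x,s)\quad(s\in S). \tag{5}$$

Define a distribution $\omega$ as follows. Choose each state $\tau$ of positive gain with probability $z(\tau)$, and let $\xi$ be its node and $\gamma$ its gain. With the remaining probability, put $\gamma=0$ and let $\xi$ be a node minimizing $g$. Then $\mathbb E_\omega\gamma=U$. Every outcome satisfies $\frac32\gamma+g(\xi)\le B$ and $\gamma\le\lambda(\xi,s)$ for all $s$. Let $y_x$ be the probability that $\xi$ is in the subtree of $x$.

*Reweighting.* There is a distribution $\tilde\omega\le3\omega$ whose subtree probabilities satisfy
$$\min\{\mu_x,3y_x\}\le\tilde y_x\le3y_x .$$
To construct it, start with mass 1 at the root. Divide the mass $\tilde y_x$ among the children of $x$, within their bounds, and $x$ itself, which receives at most $3\Pr_\omega[\xi=x]$. This is possible because the lower bounds total at most $\min\{\mu_x,3y_x\}$ and the upper bounds total $3y_x$. Within a node, distribute the mass in proportion to $\omega$.

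Then $\hat\omega=(4\omega-\tilde\omega)/3$ is also a distribution. Denote its subtree probabilities by $\hat y_x$.

*A lower bound on $B$.* The first bound on the gains gives
$$\tfrac32\,\mathbb E_{\hat\omega}\gamma\le B-\mathbb E_{\hat\omega}\,g(\xi)=B-\sum_x\ell_x\bigl(\mu_x+\hat y_x(1-2\mu_x)\bigr).$$
Couple $\xi\sim\tilde\omega$ with $s\sim\mu$ by matching as much mass as possible inside each subtree, from the leaves up. The path from $\xi$ to $s$ then crosses the parent edge of $x$ upward with probability $(\tilde y_x-\mu_x)^+$, and downward with probability $(\mu_x-\tilde y_x)^+$. The second bound on the gains gives
$$\tfrac12\,\mathbb E_{\tilde\omega}\gamma\le\sum_x\ell_x\bigl(\mu_x(\tilde y_x-\mu_x)^++(1-\mu_x)(\mu_x-\tilde y_x)^+\bigr).$$
The two left sides add up to $2U$. With $\Psi_x$ as in Lemma 8, we obtain
$$\sum_x\ell_x\Psi_x\le B-2U. \tag{6}$$

*The rounding loss.* The *saving* of a state of $x$ assigning $u$ to $x$ is $B-w(v,u)-g(x)$. Let $\Gamma$ be the maximum of 0 and the savings of the picked states. The cost of $v$ is at most $B-\Gamma+\varepsilon a$.

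Fix $t>0$. For an outcome $\tau$ of $\omega$ with $\gamma\ge t$, let $\xi_t$ be the highest ancestor of $\xi$, possibly $\xi$ itself, with $\lambda(\xi,\xi_t)\le\gamma-t$. By (5), every node $x$ on the path from $\xi$ to $\xi_t$ satisfies
$$g(x)\le g(\xi)+\gamma\le B\le a,\qquad 2d(x,s)\ge\lambda(\xi,s)-\lambda(\xi,x)>\varepsilon a\quad(s\in S).$$
So all these paths lie in the zone of $v$, and hence in a single class. In particular, $\tau$ restricts to a state of $\xi_t$. The vertices it assigns to $\xi$ and $\xi_t$ are at distance at most $d(\xi,\xi_t)$. The restricted state therefore has saving at least $\gamma-\lambda(\xi,\xi_t)\ge t$.

Let $\eta(\tau')$ be the $\omega$-probability that $\gamma\ge t$ and the restricted state is $\tau'$. Put $m_x=(y_x+\tilde y_x)/2$. Then $\eta$ satisfies the hypothesis of Lemma 7 by (3). So does $m$, since siblings in the tree of a class have disjoint subtrees in the frame. Hence
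$$\Pr[\Gamma\ge t]\ge\mathbb E_\omega\bigl[\mathbf 1_{\gamma\ge t}\,(1-\theta(m_{\xi_t}))\bigr].$$
Integrating over $t$ gives
$$U-\mathbb E\Gamma\le\mathbb E_\omega\int_0^\gamma\theta(m_{\xi_t})\,dt .$$
For a nonroot node $x$, the set of $t$ with $\xi_t=x$ has measure at most $2\mu_x\ell_x$, and is empty unless $\xi$ is in the subtree of $x$. At the root, $\theta(1)<1/8$. Since $8\theta(m_x)=2-2\ln(y_x+\tilde y_x)$, Lemma 8 and (6) give
$$8(U-\mathbb E\Gamma)\le U+\sum_x2\mu_xy_x\ell_x\bigl(1-2\ln(y_x+\tilde y_x)\bigr)^+\le U+\sum_x\ell_x\Psi_x\le B-U .$$
Equivalently, $B-\mathbb E\Gamma\le\frac98(B-U)$. □

**Theorem 10.** *For every $\varepsilon\in(0,1)$, there is a randomized algorithm that, with probability at least $2/3$, finds a $(9/8+\varepsilon)$-approximation of the $p$-OCT of a metric graph. It runs in time $f(p,\varepsilon)L^{c(\varepsilon)}$, where $f$ is computable and $c(\varepsilon)=2^{O(1/\varepsilon^2)}$ does not depend on $p$.*

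**Proof.** In Algorithm A, the numbers of frames, partitions and trials depend only on $p$ and $\varepsilon$. Each linear program has at most $Kn^D+1$ states. This gives the time bound.

Take the frame and partition of Lemma 5, and condition on the event of Lemma 6. The expected cost of a reserved vertex is at most its term in the objective. By Lemma 9, the expected cost of the tree is thus at most $9/8$ times the value of the program, plus $\varepsilon W$. This is $(9/8+O(\varepsilon))\mathrm{OPT}$.

By Markov's inequality, the cost is at most $1+\varepsilon$ times this bound with probability at least $\varepsilon/(1+\varepsilon)$. A number of trials depending only on $p$ and $\varepsilon$ therefore suffices. Finally, rescale $\varepsilon$. □

Theorems 3 and 10 combine as follows.

**Corollary 11.** *Under ETH, the infimum of the ratios achieved by randomized fixed-parameter algorithms for metric $p$-OCT is $9/8$.*

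## 5. Concluding remarks

Enumerating the vertices kept in Step 1 of Lemma 4, and attaching all other vertices greedily, gives ratio $1+2\varepsilon$ in time $n^{O(p/\varepsilon)}L^{O(1)}$. So, under Gap-ETH, the exponent needed on metric graphs changes abruptly at $9/8$. For each fixed larger ratio, a constant exponent suffices. For each fixed ratio strictly between 1 and $9/8$, exponent $O(p)$ suffices and $o(p)$ does not.

Algorithm A is far from practical. It remains open whether its exponent can be made independent of $\varepsilon$, and whether a fixed-parameter algorithm can attain the ratio $9/8$ itself.
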